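# Fixed-Time Stable Systems With a Uniformly Convergent Forward-Euler Discretization for Solving Strongly Monotone MVIPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether the forward-Euler discretization of a fixed-time stable system can converge in a number of steps that does not depend on the initial condition. For the modified proximal dynamical system of Garg *et al.* it cannot: at every time-step, the iterates diverge from distant initial conditions. It is shown that, for a strongly monotone and Lipschitz continuous mixed variational inequality problem (MVIP) in dimension $n\ge 8$, this can be repaired by changing the vector field outside a ball. The new field is explicit, autonomous, fixed-time stable and independent of the time-step $\eta$. For every sufficiently small constant $\eta$ and every initial condition, its Euler iterates, in exact arithmetic, lie in a neighborhood of the solution after $T/\eta$ steps, and this neighborhood shrinks with $\eta$. Smaller problems are covered by padding. A lower bound is also proved for all tame vector fields, including the semi-algebraic ones, and all sets of time-steps of positive measure. Either the overshoot ratio is unbounded, or at least of the order of $\log\log(R/\epsilon)$ steps are needed to reduce the error from $R$ to $\epsilon$. A bounded number of steps forces polynomial overshoot from most initial conditions.**

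***Index Terms*—Mixed variational inequality problem; Fixed-time stability; Discretization; Lower bound**

## I. Introduction

Mixed variational inequality problems (MVIPs) give a common form to non-smooth convex programs, games and equilibrium models (see, e.g., [2]). Garg, Baranwal, Gupta and Benosman [1] solve strongly monotone MVIPs with a modified proximal dynamical system that is fixed-time stable in the sense of [3], i.e., its settling time is bounded over all initial conditions. The subject of this paper is how much of that property can survive forward-Euler discretization.

Building on [4], [5], it is shown in [1, Theorem 2 and Corollary 2] that the Euler iterates reach an $\epsilon$-neighborhood of the solution within $T/\eta$ steps, provided that the time-step $\eta$ is at most some $\eta^*$. This is described there as a number of steps independent of the initial conditions. In the formal statements, however, $\eta^*$ is chosen after the initial condition, and the known results suggest that the order cannot be reversed. Levant [6] observed that one Euler step of a fixed-time stable system can amplify a large state by an arbitrarily large factor. For homogeneous systems of positive degree, the explicit Euler method diverges from large initial conditions [7]. Accordingly, existing remedies change the method. They use implicit or semi-implicit schemes [8], state-dependent time-steps [9], or a right-hand side redesigned for the given $\eta$ [10]. A Lyapunov theory for the resulting discrete-time systems is developed in [11].

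To the best of the author's knowledge, no vector field was known for which the plain Euler method converges in a bounded number of steps, from all initial conditions, throughout an interval of time-steps. Nor was a lower bound on the number of steps known for general vector fields. This paper has two main contributions:

(i) Such a vector field is constructed in every dimension $n\ge8$ (Theorem 2). It measures the time-step through its own discretization error and then uses the reciprocal of the measurement as a gain. Joining it to the system of [1] makes $\eta^*$ independent of the initial condition (Theorem 3). The same can be done for any fixed-time stable system in dimension $n\ge 8$ that is locally Lipschitz away from its equilibrium (Corollary 2).

(ii) For tame vector fields and sets of time-steps of positive measure, a bounded overshoot ratio forces $\Omega(\log\log(R/\epsilon))$ steps, and a bounded number of steps forces polynomial overshoot (Theorem 1 and Corollary 1). The overshoot of the construction in (i) is at most polynomial.

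In what follows, $\|\cdot\|$ is the Euclidean norm, $t_+:=\max\{t,0\}$, $t_-:=\max\{-t,0\}$ and $S(t):=\min\{1,t_+\}$. A superscript $+$ denotes the value after one Euler step.

## II. Problem Description

Let $F:\mathbb R^n\to\mathbb R^n$, and let $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, lower semi-continuous and convex. The MVIP asks for $x^*$ such that
$$\langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\text{for all }x\in\mathbb R^n. \tag{1}$$

**Assumption 1.** *The operator $F$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, and $\lambda\in(0,2\mu/L^2)$.*

Let $r(x):=x-\operatorname{prox}_{\lambda g}(x-\lambda F(x))$. The system of [1] is $\dot x=X_0(x)$, where
$$X_0(x):=-\left(\kappa_1\|r(x)\|^{\alpha_1-1}+\kappa_2\|r(x)\|^{\alpha_2-1}\right)r(x), \tag{2}$$
with $\kappa_1,\kappa_2>0$, $0<\alpha_1<1<\alpha_2$, and $X_0(x):=0$ when $r(x)=0$. The forward-Euler discretization of a vector field $X$ is
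$$x_{k+1}=x_k+\eta X(x_k). \tag{3}$$

**Definition 1.** *An equilibrium point $\bar x$ of $\dot x=X(x)$ is **fixed-time stable** if it is Lyapunov stable and there is $T<\infty$ such that every solution exists for all $t\geq0$ and equals $\bar x$ for $t\ge T$.*

**Definition 2.** *The scheme (3) is **uniformly fixed-time convergent** to $\bar x$ if there is $T<\infty$ with the following property. For each $\epsilon>0$ there is $\eta^*>0$ such that $\|x_k-\bar x\|\le\epsilon$ for all $\eta\in(0,\eta^*]$, all $x_0\in\mathbb R^n$ and all $k\ge T/\eta$.*

**Problem 1.** *Find a continuous vector field that agrees with (2) on a prescribed ball, has $x^*$ as a fixed-time stable equilibrium point, and makes (3) uniformly fixed-time convergent.*

**Remark 1.** *For one known time-step, the field $-x/\eta$ sends every point to the origin at once. Here a single field has to serve all small $\eta$. Moreover, every coordinate has an arbitrary initial value and must itself converge, so no coordinate can be initialized as a clock.*

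## III. Preliminaries

Let $\theta:=\sqrt{1-2\lambda\mu+\lambda^2L^2}\in[0,1)$. The map $x\mapsto x-r(x)$ is a $\theta$-contraction whose fixed point is the unique solution $x^*$ of (1) (see [1, Lemmas 3 and 4] and [12, Proposition 26.16]). Hence, for all $x,x'$,
$$\langle x-x',r(x)-r(x')\rangle\ge(1-\theta)\|x-x'\|^2,\qquad \|r(x)-r(x')\|\le(1+\theta)\|x-x'\|. \tag{4}$$

The following elementary lemma is used several times.

**Lemma 1.** *Let $v,v^+,\gamma,\eta>0$. If $v^+\le v/(1+\gamma\eta v)$, and in particular if $v^+\le v(1-\gamma\eta v)$, then $1/v^+\ge1/v+\gamma\eta$. After $k$ such steps, the value is at most $1/(\gamma\eta k)$.*

*Proof:* Take reciprocals, and use $1-s\le1/(1+s)$ for $s\geq0$. ■

**Definition 3.** *A Borel vector field $X$ is **tame**, with multiplicity $m$, if it is $C^1$ on an open set $\Omega$ of full measure and, for all $\eta>0$ and $z\in\mathbb R^n$, the equation $x+\eta X(x)=z$ has at most $m$ solutions $x\in\Omega$ with $\det(I+\eta DX(x))\ne0$.*

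**Remark 2.** *Every field definable in an o-minimal expansion of the real field is tame, even if it is discontinuous. Indeed, the solutions counted above are isolated, so $C^1$ cell decomposition and uniform finiteness [13] apply. By [14], this covers every field built from algebraic operations, real powers, $\exp$, $\log$, $\operatorname{sgn}$, $\max$ and proximal operators of such functions.*

## IV. Lower Bounds

The following proposition collects three simple obstructions. Part (i) is the mechanism of [6], [7] specialized to (2), and part (ii) uses the classical rotation example.

**Proposition 1.**

*(i) Under Assumption 1, let $X=X_0$ and $\eta>0$. If $\eta\kappa_2(1-\theta)^{\alpha_2}\|x_0-x^*\|^{\alpha_2-1}\ge3$, then $\|x_k-x^*\|\ge2^k\|x_0-x^*\|$ for all $k$.*

*(ii) For even $n$ and $L>\mu$, there is an MVIP satisfying Assumption 1 for which every iteration $x_{k+1}=x_k-h_kr(x_k)$, with arbitrary real $h_k$, obeys $\|x_k-x^*\|\ge(1-\mu^2/L^2)^{k/2}\|x_0-x^*\|$.*

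*(iii) If $n=1$ and $X$ is continuous, there are at most two values of $\eta$ for which a fixed number of steps of (3) maps $\mathbb R$ into a bounded set.*

*Proof:* (i) With $e=\|x-x^*\|$, (4) gives $e^+\ge\eta\kappa_2(1-\theta)^{\alpha_2}e^{\alpha_2}-e\ge2e$, and the hypothesis persists.

(ii) Identify $\mathbb R^n$ with $\mathbb C^{n/2}$, and take $g=0$ and $F(x)=\zeta x$ with $\zeta=\mu+i\sqrt{L^2-\mu^2}$. Then $|1-s\zeta|^2\ge1-\mu^2/L^2$ for all real $s$.

(iii) Let $N$ be the least number of steps that works for $\eta$. The image of $\mathbb R$ after $N-1$ steps is an unbounded interval on which $x+\eta X(x)$ is bounded. Thus $X(x)/x\to-1/\eta$ at $+\infty$ or at $-\infty$. ■

By (i), the threshold $\eta^*$ in [1, Corollary 2] is $O(\|x_0-x^*\|^{1-\alpha_2})$, so the number of steps guaranteed there grows with the initial error. By (ii), no other scalar gain can solve Problem 1 in general.

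The following theorem, the first main result of the paper, applies to all tame fields. It is a quantitative form of the fact that an Euler step is non-singular for almost every time-step (see, e.g., [15]).

**Theorem 1.** *Let $X$ be tame with multiplicity $m$, and let $B_P$ and $B_\epsilon$ be closed balls of radii $P$ and $\epsilon$. Let $\nu$ be the uniform probability measure on $B_P\times(0,\bar\eta]$. Denote by $\mathcal S_N$ the set of pairs $(x_0,\eta)$ for which the iterates $x_0,\dots,x_N$ of (3) lie in $B_P$ and $x_N\in B_\epsilon$. Then*
$$\nu(\mathcal S_N)\le(4n+m)^2\,(\epsilon/P)^{n/(n+1)^N}. \tag{5}$$

*Proof:* For $x\in\Omega$, let $\Delta(x,\eta):=\det(I+\eta DX(x))=\prod_j(1+\eta\zeta_j)$, where the $\zeta_j$ are the eigenvalues of $DX(x)$. Let $0<t\le1/2$. If $|\Delta|\le t^n$, then $|1+\eta\zeta_j|\le t$ for some $j$. This forces $|\zeta_j|\ge1/(2\bar\eta)$ and confines $\eta$ to an interval of length at most $2t/|\zeta_j|\le4t\bar\eta$. Hence
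$$\nu\{|\Delta|\le t^n\}\le4nt,$$
which is also trivially true for $t>1/2$.

If $(x,\eta)\in\mathcal S_{N+1}$, then $(x+\eta X(x),\eta)\in\mathcal S_N$. The area formula, applied for each fixed $\eta$, therefore gives $\int_{\mathcal S_{N+1}}|\Delta|\,d\nu\le m\,\nu(\mathcal S_N)$. Consequently,
$$\nu(\mathcal S_{N+1})\le4nt+m\,t^{-n}\nu(\mathcal S_N).$$
Taking $t=\nu(\mathcal S_N)^{1/(n+1)}$, or letting $t\to0$ if $\nu(\mathcal S_N)=0$, yields $\nu(\mathcal S_{N+1})\le(4n+m)\,\nu(\mathcal S_N)^{1/(n+1)}$. Since $\nu(\mathcal S_0)\le(\epsilon/P)^n$ and $\sum_{j\ge0}(n+1)^{-j}\le2$, (5) follows by induction. ■

**Corollary 1.** *Let $X$ be tame, let $E\subset(0,\bar\eta]$ have positive measure, and let all balls be centered at a point $\bar x$.*

*(i) Let $M\ge1$ and $\epsilon<R$. Suppose that, for all $(x_0,\eta)\in B_R\times E$, the iterates $x_0,\dots,x_N$ lie in $B_{MR}$ and $x_N\in B_\epsilon$. Then*
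$$N\ge\frac{\log\log(R/\epsilon)-C}{\log(n+1)},$$
*where $C$ depends only on $n$, $m$, $M$ and $|E|/\bar\eta$.*

*(ii) Suppose that $x_N\in B_\epsilon$ for all $(x_0,\eta)\in\mathbb R^n\times E$, and let $\gamma=\frac12(n+1)^{-N}$. The proportion of pairs in $B_R\times E$ with $\max_{k\le N}\|x_k-\bar x\|>R^{1+\gamma}$ tends to one as $R\to\infty$.*

*(iii) The pairs $(x_0,\eta)$ for which some iterate equals $\bar x$ form a null set.*

*Proof:* For (i), taking $P=MR$ in (5) gives $M^{-n}|E|/\bar\eta\le(4n+m)^2(\epsilon/R)^{n/(n+1)^N}$, and the claim follows by taking logarithms twice. For (ii), take $P=R^{1+\gamma}$. The proportion of the remaining pairs is then $O(R^{n\gamma}R^{-2n\gamma})$. For (iii), let $\epsilon\to0$ in (5), and take a countable union over $N$, $P$ and $\bar\eta$. ■

## V. A Vector Field That Measures the Time-Step

Let $n\ge8$, and write the state as $z=(\xi,w)$, where
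$$\xi=(a,b,q)\in\mathbb R^3,\qquad w=(c,d)\in\mathbb C\times\mathbb R^{n-5}.$$
Let $p:=a^2-b$. For $\xi\neq0$, regard $\hat\xi:=\xi/\|\xi\|$ as a vector in $\mathbb R^{n-5}\supseteq\mathbb R^3$, and let $\ell:=\langle d,\hat\xi\rangle$. The vector field $G$ is given by
$$\dot\xi=(u,\,2au,\,u^2)-h\xi,\qquad \dot w=(1-\chi_5)f-\chi_5\sigma w, \tag{6}$$
where
$$\begin{aligned}
\sigma&:=\max\Big\{1,\ \frac{|q|}{\max\{|p|,\,4\sqrt{|q|},\,16\}}\Big\},\\
U&:=\big(1+p^2+|q|+q_-^2+\|w\|^2\big)^{1/2},\\
u&:=\chi_4U+\chi_2\chi_3(\phi_1U-\phi_2\sigma a),\\
h&:=\chi_3\big(1-\chi_2+\chi_2\phi_3\sigma+\chi_2\psi\|\xi\|\big),\\
f&:=\chi_1\,(f_c,\ \hat\xi-d)-(1-\chi_1)w,\\
f_c&:=(1-|c|)c+\tfrac{i}{50}S(4|c|-2)\,c+30\,S(1-2\ell)\big(\tfrac12-|c|\big)_+ .
\end{aligned}$$
The switching functions are
$$\begin{aligned}
&\chi_1:=S(10\|\xi\|-1),\qquad \chi_2:=S(10\|\xi\|-2),\\
&\chi_3:=S(5-\|w\|),\qquad \chi_4:=S(\|w\|-6),\qquad \chi_5:=S(\|w\|-7),\\
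&\phi_j:=S(4|c|-2)\,S\big(10\operatorname{Re}(e^{-2\pi ij/3}c/|c|)-7\big),\quad j=1,2,3,\\
&\psi:=S(2-10|c|)\,S(4\ell-2).
\end{aligned}$$
The quotients $\hat\xi$ and $c/|c|$ occur only in terms that vanish near $\xi=0$ and $c=0$, respectively. Hence $G$ is locally Lipschitz continuous and semi-algebraic. Furthermore, $G(z)=-z$ for $\|z\|\le1/10$, and $\sigma=1$ for $|q|\le16$.

The construction rests on the familiar failure of the Euler method to conserve quadratic invariants [16]. When $h=0$, the flow conserves $p$, whereas an Euler step gives
$$p^+=p+\eta^2u^2,\qquad q^+=q+\eta u^2. \tag{7}$$
Thus
$$K:=p-\eta q$$
is conserved exactly. Once $q$ is large, $q/p$ is close to $1/\eta$, which is the gain that annihilates a vector in one step. This gain is first used to bring $w$ into a ball. The variable $c$ then acts as a clock that schedules the removal of $\xi$ itself. The variable $d$ serves to free the clock when it starts near its rest point.

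Throughout this section, $\eta\le\eta_0$, where $\eta_0\le1/20$ is a sufficiently small absolute constant. A *time* $t$ means $\lceil t/\eta\rceil$ steps, and a *bounded time* is one bounded by an absolute constant. The state $\xi$ is called **calibrated** if
$$q\ge-1\quad\text{and}\quad K^2\le\max\{1,q/4\}.$$
By (7), a step with $h=0$ preserves calibration. Every $\xi$ with $\|\xi\|\le1/2$ is calibrated.

The following lemma shows that the gain $\sigma$ is safe once $\xi$ is calibrated.

**Lemma 2.** *Let $|q|>16$ and $|K|\le\delta|q|$, where $0<\delta\le|q|^{-1/2}$. Then at least one of the following holds:*

*(a) $\ 0\le1-\eta\sigma=1-\eta\sqrt{|q|}/4$;*

*(b) $\ |1-\eta\sigma|\le(1+\eta/(3\delta))^{-1}$.*

*In particular, at every calibrated state,*
$$|1-\eta\sigma|\le\big(1+\eta\max\{1,\sqrt{|q|}/4\}\big)^{-1}. \tag{8}$$

*Proof:* Let $\sigma_0:=\min\{|q|/|p|,\sqrt{|q|}/4\}$, so that $\sigma=\max\{1,\sigma_0\}$ and $\delta\sigma_0\le1/4$. The hypothesis gives $\big||p|/|q|-\eta\big|\le\delta$. Since $1/\sigma_0\ge|p|/|q|$, it follows that $1-\eta\sigma_0\ge-\delta\sigma_0$. If $\sigma_0=|q|/|p|$, then also $1-\eta\sigma_0\le\delta\sigma_0$.

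There are therefore two cases. In the first, $\sigma_0=\sqrt{|q|}/4>1$ and $1-\eta\sigma_0\ge0$, which is (a). In the second, $|1-\eta\sigma_0|\le\delta\sigma_0\le1/4$. Then $3/4\le\eta\sigma_0\le5/4$, so $\sigma=\sigma_0$ and $|1-\eta\sigma|\le\min\{1/4,\,5\delta/(4\eta)\}$, which implies (b).

Finally, (8) is immediate if $|q|\le16$, and otherwise follows by taking $\delta=q^{-1/2}$. ■

The next lemma describes the three operations performed by $G$. Their durations do not depend on the size of the state.

**Lemma 3.**

*(i) If $h=0$ and $u=U$ for a time $25$, then $\xi$ is calibrated at the end of that time.*

*(ii) Let $\xi$ be calibrated initially. Suppose that, for a time $25$, $h=0$ and a vector $v$ satisfies $v^+=(1-\eta\sigma)v$ and $\|v\|^2\le u^2$. Then $\|v\|\le1/2$ at the end.*

*(iii) Let $\xi_0$ be calibrated, with $|a_0|\le1/2$. Suppose that $u=0$ and $0\le h\le\sigma$ at all subsequent steps, up to the end of a stretch of time $25$ during which $h=\sigma$. Then $\|\xi\|\le1/5$ at the end of that stretch.*

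*Proof:* (i) Since $u^2\ge q_-^2$, Lemma 1 gives $q\ge-1$ after time $1$. Since $u^2\ge1$, one has $q\ge0$ after one more unit of time. Recall that $K$ is constant and that $p$ and $q$ are increasing.

At a later step with $|p|<|K|/2$, one has $\eta q=|p-K|>|K|/2$. By (7) and $u^2\ge q$, such a step increases $p$ by more than $\eta|K|/2$, so there are at most $2/\eta+1$ such steps. Every other step increases $q$ by at least $\eta p^2\ge\eta K^2/4$. After $\lceil16/\eta\rceil$ of these, $q\ge4K^2$.

(ii) Calibration persists, so $\|v\|$ is non-increasing by (8). Suppose that it stays above $1/2$. From time $5$ on, $q\ge-1+5\|v\|^2\ge\|v\|^2$, and (8) gives $\|v^+\|\le\|v\|/(1+\eta\|v\|/4)$. By Lemma 1, $\|v\|\le1/2$ after a further time $8$, which is a contradiction.

(iii) Every iterate has the form $\xi=\tau\xi_0$ with $\tau$ real. Suppose first that $q_0>16$, and put $\delta:=q_0^{-1/2}$. As long as $|\tau|\le1$,
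$$|K|=|\tau K_0+(\tau^2-\tau)a_0^2|\le|\tau|\big(\tfrac12\sqrt{q_0}+\tfrac12\big)\le\delta|q|,\qquad \delta\le|q|^{-1/2}.$$
Thus either Lemma 2 applies or $\sigma=1$, and in both cases $|1-\eta h|\le1$. By induction, $|\tau|$ is non-increasing.

Consider now the steps with $h=\sigma$ and $|q|>16$. A step of type (a) gives $\sqrt{|q^+|}\le\sqrt{|q|}\,(1-\eta\sqrt{|q|}/8)$. By Lemma 1, $\lceil2/\eta\rceil$ such steps suffice to reach $|q|\le16$. Likewise, $N=\lceil5/\eta\rceil$ steps of type (b) suffice, because together they divide $|q|$ by at least
$$\big(1+\eta\sqrt{q_0}/3\big)^N\ge\binom N2\frac{\eta^2q_0}{9}\ge q_0 .$$
Hence $|q|\le16$ after time $8$ of the stretch. Since $|b_0|\le a_0^2+|K_0|+\eta q_0\le q_0$, also $|b|\le16$ at that point.

If instead $q_0\le16$, then $\sigma=1$ throughout, and $|q|,|b|\le16$ from the start. In both cases $\|\xi\|<23$ and $\sigma=1$ after time $8$. A further time $5$ gives $\|\xi\|\le23e^{-5}<1/5$. ■

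The behavior of $f$ is recorded next. On $\|w\|\le8$, it is bounded by an absolute constant, whatever $\xi$ is. Moreover, $\langle c,f_c\rangle\le2$ always, and $\langle c,f_c\rangle\le-4$ for $|c|\ge2$. Similarly, $\langle d,\hat\xi-d\rangle\le1/4$ always, and it is less than $-5/2$ for $\|d\|\ge\sqrt5$. It follows that
$$\langle w,f\rangle\le-1/2\quad\text{for }\|w\|\ge3. \tag{9}$$

**Proposition 2.** *Every solution of $\dot z=G(z)$ exists for all $t\ge0$.*

The proof of this proposition is deferred to Appendix A. The following theorem is the second main result of the paper.

**Theorem 2.** *There are absolute constants $T_0,\eta_0>0$ such that, for every $n\ge8$, the following hold.*

*(i) For all $\eta\in(0,\eta_0]$, all $z_0\in\mathbb R^n$ and all $k\ge T_0/\eta$, the Euler iterates of $G$ satisfy $\|z_k\|\le1/10$.*

*(ii) Every solution of $\dot z=G(z)$ satisfies $\|z(t)\|\le1/10$ for $t\ge T_0$.*

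*Proof:* Part (i) is proved in four steps.

*Step 1: The set $\|w\|\le4$ is invariant and is reached in bounded time.* By (9), for $\eta_0$ small,
$$\|w+\eta f\|\le\|w\|-\eta/32\ \text{ if }3\le\|w\|\le8,\qquad \|w+\eta f\|\le4\ \text{ if }\|w\|\le3. \tag{10}$$
Since $w^+=w+\eta f$ for $\|w\|\le7$, it suffices to reach $\|w\|\le7$ in bounded time.

As long as $\|w\|>7$, one has $h=0$ and $u=U$. By Lemma 3(i), $\xi$ is calibrated from time $25$ on. After that, $\|w\|>8$ cannot persist for another time $25$, by Lemma 3(ii) with $v=w$. Finally, for $7<\|w\|\le8$, the point $w^+$ is a convex combination of $w+\eta f$ and $(1-\eta\sigma)w$. By (8) and (10), both have norm at most $\|w\|-\eta/32$. This completes Step 1.

From now on $\|w\|\le4$, so $\chi_3=1$ and $\chi_4=\chi_5=0$. Steps 2 and 3 show that $\|\xi\|\le1/5$ occurs within bounded time. They are carried out under the assumption that this has not yet occurred, so that $\chi_1=1$.

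*Step 2: The clock reaches $|c|\ge1/2$ in bounded time.* While $|c|<1/2$, all $\phi_j$ vanish. Thus $u=0$ and $\xi^+=(1-\eta h)\xi$, with $h=1-\chi_2+\chi_2\psi\|\xi\|$. Call a step a *reversal* if $\eta h>1$. A reversal requires $\psi>0$, hence $|c|<1/5$ and $\ell>1/2$. The relevant updates are
$$\ell^+=\pm\big(\ell+\eta(1-\ell)\big),\qquad c^+=c+\eta\Big((1-|c|)c+30\,S(1-2\ell)\big(\tfrac12-|c|\big)_+\Big),$$
where the minus sign is taken exactly at reversals.

Suppose first that no reversal occurs during a time $13$. Since $|\ell|\le4$, one has $\ell\ge1-5e^{-3}>3/4$ from time $3$ on. If $|c|\le1/10$ throughout the next time $5$, then $\psi=1$ and $h\ge\|\xi\|$ there. Lemma 1 then gives $\|\xi\|\le1/5$, which has been excluded. Thus $|c|>1/10$ at some step. Since $|c^+|\ge(1+\eta/2)|c|$ while $\ell\geq 1/2$ and $|c|<1/2$, a further time $4$ gives $|c|\ge1/2$.

Suppose instead that a reversal occurs. Immediately after it, $\ell\le-1/2$ and $|c|\le0.21$. No further reversal is possible while $\ell\le0$. Hence, $j$ steps later, $1-\ell\ge\frac32(1-\eta)^j\ge1$ as long as $j\eta\le1/3$. During these steps, $S(1-2\ell)=1$ and $|\operatorname{Im}c|\le0.21e^{1/3}<0.3$. Whenever $|\operatorname{Re}c|\le1/4$, it follows that $|c|\le0.4$, so $\operatorname{Re}c$ increases by at least $\eta(3-1/4)$. Therefore $\operatorname{Re}c$ exceeds $1/4$ within these steps. From then on, whatever $\xi$ does, $\operatorname{Re}c$ increases by at least $\eta/8$ per step until $|c|\ge1/2$.

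*Step 3: One turn of the clock removes $\xi$.* For $1/2\le|c|\le4$,
$$c^+=\Big(1+\eta(1-|c|)+\tfrac{i\eta}{50}S(4|c|-2)\Big)c .$$
Hence $|c|\ge3/4$ holds after a bounded time and persists. Thereafter $\psi=0$, and $\arg c$ increases at each step by an amount between $\eta/100$ and $\eta/25$.

The supports of $\phi_1,\phi_2,\phi_3$ are disjoint sectors, which the clock visits in this cyclic order. Each $\phi_j$ equals one on a sector of angle $2\arccos(0.8)>1.28$. Each full passage through such a sector therefore lasts longer than a time $25$, while a whole turn takes bounded time. Consider one turn, beginning with a full passage through the sector $\phi_1=1$.

While $\phi_3=0$, calibration is preserved. Indeed, if $\|\xi\|\ge3/10$, then $h=0$. If $\|\xi\|<3/10$, then $G$ is bounded by an absolute constant, so $\|\xi^+\|\le1/2$. The three sectors now act as follows.

- During the passage with $\phi_1=1$, either $\|\xi\|<3/10$ at some step, or $h=0$ and $u=U$ throughout and Lemma 3(i) applies. In both cases, $\xi$ becomes calibrated.
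- While $\phi_1=\phi_3=0$, one has $a^+=(1-\eta s)a$ with $s=1-\chi_2+\chi_2\phi_2\sigma\in[0,\sigma]$. By (8), $|a|$ is non-increasing. During the passage with $\phi_2=1$, either $\|\xi\|<3/10$ at some step, or $h=0$ and $u=-\sigma a$ throughout and Lemma 3(ii) applies with $v=a$. In both cases, $|a|\le1/2$ afterwards.
- Once the clock has left the support of $\phi_2$, one has $u=0$ and $0\le h\le\sigma$ for the rest of the turn. When $\phi_3=1$, one has $h=\sigma$, because $\chi_2<1$ implies $\sigma=1$. Lemma 3(iii) gives $\|\xi\|\le1/5$.

*Step 4: Conclusion.* If $\|w\|\le4$ and $\|\xi\|\le1/5$, then $\xi^+=(1-\eta)\xi$. After time $1$, $\|\xi\|\le1/10$, and then $z^+=(1-\eta)z$. After a further time $5$, $\|z\|\le1/10$, and this ball is invariant. This proves (i).

For (ii), note that $G$ is locally Lipschitz continuous and that, by Proposition 2, the solution exists on $[0,t]$. It is therefore the limit of its Euler approximations as $\eta\to0$, and (i) passes to the limit. ■

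## VI. Uniformly Convergent Discretization for MVIPs

Choose any $R>0$ with $R\ge2\|r(0)\|/(1-\theta)$, and define
$$X(x):=(1-\chi(x))\,X_0(x)+\chi(x)\,30R\,G\Big(\frac{x}{30R}\Big),\qquad \chi(x):=S\Big(\frac{\|x\|}{R}-2\Big). \tag{11}$$
This field involves neither $\eta$ nor $x^*$, and it equals $X_0$ on $\|x\|\le2R$. An Euler step needs at most one evaluation of $F$ and one of the proximal operator. If $n<8$, the problem is first padded to dimension $8$ by replacing $F$ with $(x,x')\mapsto(F(x),\mu x')$ and $g$ with $(x,x')\mapsto g(x)$. This preserves $\mu$ and $L$.

The following theorem solves Problem 1.

**Theorem 3.** *Let $n\ge8$, and let Assumption 1 hold. Then $x^*$ is a fixed-time stable equilibrium point of (11). Furthermore, there are $T,C,\eta^*>0$, depending only on $R,\theta,\kappa_1,\kappa_2,\alpha_1,\alpha_2$, such that the iterates (3) satisfy*
$$\|x_k-x^*\|\le C\eta^{1/(1-\alpha_1)}$$
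*for all $\eta\in(0,\eta^*]$, all $x_0\in\mathbb R^n$ and all $k\ge T/\eta$.*

*Proof:* On $\|x\|\ge3R$, the field $X$ is a rescaled copy of $G$. By Theorem 2, both the solutions and the iterates reach $\|x\|\le3R$ by time $T_0$. On that ball, $X=(1-\chi)X_0-\chi x$, and $X$ is bounded.

By (4), $\|x^*\|\le R/2$, and for $\|x\|\ge R$,
$$\langle x,r(x)\rangle\ge(1-\theta)\|x\|^2-\|x\|\|r(0)\|\ge\tfrac{1-\theta}{2}\|x\|^2 .$$
Hence $\langle x,X(x)\rangle$ is at most a negative constant on $R\le\|x\|\le3R$. As in (10), the ball $\|x\|\le2R$ is invariant and is reached in a time independent of $x_0$, both by the solutions and, for small $\eta$, by the iterates.

On this ball, let $e:=\|x-x^*\|\le3R$. By (2) and (4), there are constants $0<A_1\le A_2$ such that
$$\langle x-x^*,X(x)\rangle\le-A_1e^{1+\alpha_1},\qquad\|X(x)\|\le A_2e^{\alpha_1}.$$
Along solutions, $e^{1-\alpha_1}$ therefore decreases at rate at least $(1-\alpha_1)A_1$ until it vanishes, and it then remains zero. Since $X$ is locally Lipschitz continuous away from $x^*$, solutions are unique in forward time. Fixed-time stability follows.

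For the iterates, let $e_\eta:=(\eta A_2^2/A_1)^{1/(1-\alpha_1)}$. If $e\ge e_\eta$, then $(e^+)^2\le e^2-\eta A_1e^{1+\alpha_1}$. By concavity, $e^{1-\alpha_1}$ then decreases by at least $(1-\alpha_1)A_1\eta/2$. If $e\le e_\eta$, then $e^+\le e_\eta+\eta A_2e_\eta^{\alpha_1}\le2e_\eta$. Thus $e\le2e_\eta$ holds permanently after a time independent of $x_0$ and $\eta$. ■

**Remark 3.** *One has $\|G(z)\|\le C(1+\|z\|)^4$ for some constant $C$. For $\eta\in[\eta^*/2,\eta^*]$, the number of steps in Theorem 3 is bounded, so the iterates never exceed a fixed polynomial in $\|x_0\|$. If $F$ and $g$ are built as in Remark 2, then (11) is tame. Corollary 1(ii) shows that polynomial overshoot cannot be avoided by any tame field, although the exponents in the two bounds differ. By Corollary 1(iii), no tame field allows the neighborhood in Theorem 3 to be replaced by the point $x^*$.*

The discretization result [1, Theorem 2] concerns general fixed-time stable systems. Theorem 3 also extends beyond MVIPs, although the resulting field is no longer explicit. The topological argument below goes back to Wilson [17].

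**Corollary 2.** *Let $n\ge8$, and let $\bar x$ be a fixed-time stable equilibrium point of a continuous field $Y$ that is locally Lipschitz continuous on $\mathbb R^n\setminus\{\bar x\}$. For every compact set $\mathcal K$, there is a continuous field $X$, equal to $Y$ on $\mathcal K$, for which $\bar x$ is fixed-time stable and (3) is uniformly fixed-time convergent to $\bar x$.*

*Proof:* By Kurzweil's converse theorem [18], there is a smooth, radially unbounded $V$, positive definite about $\bar x$, with $\langle\nabla V,Y\rangle<0$ away from $\bar x$. Choose a sublevel set $D$ of $V$ whose interior contains $\mathcal K\cup\{\bar x\}$. Choose a closed ball $B$, centered at the origin, whose interior contains $D$.

The gradient flow of $V$ shows that $D$ is contractible and that $\partial D$ is homotopy equivalent to $\mathbb R^n\setminus\{\bar x\}$, hence simply connected. Let $\mathcal M:=B\setminus\operatorname{int}D$. By van Kampen's theorem, $\mathcal M$ is simply connected, and by excision, $H_*(\mathcal M,\partial D)=0$. The $h$-cobordism theorem [19, Theorem 9.1] states that a compact smooth cobordism of dimension at least six with these properties, and with simply connected ends, is a product. Hence there is a smooth $W:\mathcal M\to[0,1]$ without critical points, equal to $0$ on $\partial D$ and to $1$ on $\partial B$.

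The function $W$ decreases along $Y$ near $\partial D$, and along $-x$ near $\partial B$. Define $X$ on $\mathcal M$ by joining $Y$, $-\nabla W$ and $-x$ with a partition of unity, so that $\langle\nabla W,X\rangle<0$ on $\mathcal M$. Let $X=Y$ on $D$. Outside $B$, let $X$ be the copy of $G$ rescaled so that the ball of radius $1/10$ becomes $B$.

By Theorem 2, all solutions and iterates reach $B$ by time $T_0$. All solutions starting in $B$ reach $\bar x$ by a common time $T_1$, so $\bar x$ is fixed-time stable. By forward uniqueness and the Arzelà–Ascoli theorem, the Euler approximations converge to these solutions as $\eta\to0$, uniformly on $[0,T_1+1]$ and over initial points in $B$. Finally, each small sublevel set of $V$ is invariant under (3) for all sufficiently small $\eta$. Definition 2 therefore holds with $T=T_0+T_1+1$. ■

## VII. Example

Consider the elastic-net logistic regression problem of [1, Section VI], with the values reported there: $\theta=0.5294$, $\kappa_2=10$, $\alpha_2=1.4858$ and $\eta=10^{-4}$. By Proposition 1(i), the discretization of (2) diverges whenever $\|x_0-x^*\|\ge1.5\times10^8$. A smaller time-step only enlarges this radius.

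The problem has three variables. After five are appended, Theorem 3 gives a field whose discretization, for all sufficiently small $\eta$, reaches the stated neighborhood from every point of $\mathbb R^8$ in a common number of steps. The data are built from $\exp$, $\log$ and absolute values, so Corollary 1 applies as well.

No simulation is reported. The construction relies on a constant time-step and exact arithmetic, and it produces very large transients. It establishes what is possible and is not proposed as a practical algorithm.

## VIII. Conclusions

The forward-Euler discretization of the modified proximal dynamical system does not converge uniformly in the initial condition. For strongly monotone and Lipschitz continuous MVIPs in dimension at least eight, a change of the vector field outside a ball achieves this uniformity for all small time-steps at once. Among tame fields, uniform convergence requires polynomial overshoot, and a bounded overshoot ratio costs at least a doubly logarithmic number of steps. Uniform convergence is impossible for continuous fields in dimension one. It remains open whether it is possible in dimensions two to seven without padding, and whether the lower bounds hold for all continuous fields.

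## Appendix A
## Proof of Proposition 2

*Proof:* It suffices to show that a solution defined on a finite interval $[0,t_1)$ is bounded. By (9), $\|w\|$ is non-increasing whenever $\|w\|\ge3$, so $w$ is bounded.

The following observation is used in both cases below. On an interval where $h=0$, the quantity $p$ is constant and $q$ is non-decreasing. Suppose that $u^2\le C(1+|q|)$ there. Then Grönwall's inequality bounds $q$, hence $u$, and hence $a$ and $b=a^2-p$. Such a bound on $u^2$ holds if $|u|\le U$, since $p$, $q_-$ and $w$ are bounded. It also holds if $u$ is a multiple of $-\sigma a$ with a coefficient in $[0,1]$, since $|a|$ is then non-increasing and $\sigma^2\le1+|q|$. In each case, the resulting bound on $\xi$ depends only on $t_1$, the bound on $w$, and a bound on $\|\xi\|$ at the start of the interval.

(i) Suppose that $\|w(t)\|\ge5$ for all $t<t_1$. Then $h=0$ and $u=\chi_4U$, so the observation applies.

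(ii) Otherwise, $\|w\|<5$ from some time on. Then $\dot w=f$ is bounded, so $c(t)$ has a limit as $t\to t_1$. The functions $\phi_1,\phi_2,\phi_3$ and $S(2-10|c|)$ of $c$ have pairwise disjoint closed supports. Hence, on some interval $[t_0,t_1)$, all but at most one of them vanish identically.

If $\phi_1=\phi_2=0$ there, then $u=0$ and $h\ge0$, so $\|\xi\|$ is non-increasing. If not, then $\phi_3=\psi=0$, and $h=0$ whenever $\|\xi\|>3/10$. Every maximal subinterval on which $\|\xi\|>3/10$ begins either at $t_0$ or with $\|\xi\|=3/10$. The observation therefore bounds $\xi$ uniformly over these subintervals. ■
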